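# A short proof of Aoyagi's formula for the zeta function of a three layered neural network

Claude

*Autonomous unpublished manuscript*

**Abstract**

Aoyagi computed the maximum pole, and its order, of the zeta function of a three layered neural network with one input and one output. Her proof combines recursive blow-ups with a toric resolution. We obtain both numbers from one elementary volume estimate, whose main step is to order the hidden units so that each is as far as possible from its predecessors. The published local formula needs a hypothesis on the output weights. Our argument gives the necessary and sufficient one, and so proves the local theorem at every point where it is true. The global formula for the learning coefficient follows.

**Keywords** zeta function, learning coefficient, sublevel set, Newton interpolation, layered neural networks.

## 1 Introduction

In Bayesian learning, the leading terms of the generalization error of a hierarchical model are determined by the maximum pole of a zeta function and by its order [10, 11]. Aoyagi [1], following her work with Watanabe [3], computed these numbers for a three layered network with one input and one output. She later extended the computation to a wider class of Vandermonde matrix type singularities [2]. The proofs of the exact value known to us use blow-ups. The proof in [1] has two laborious parts.

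(1) Every chart of a recursive blow-up must be followed, with enough inductive data to compare the resulting poles.

(2) The order of the maximum pole must be found. A toric modification bounds it from below, and a determinant argument bounds it from above.

One inequality is known to be easier. A single well chosen chart exhibits a pole, and hence bounds the learning coefficient from above. Kurumadani [6] gives a general bound of this kind and points out that equality requires an analysis of the points where a certain matrix loses rank.

In this paper we treat all those points at once. We estimate the volume of a sublevel set, integrating first over the output weights. A greedy ordering of the input weights reduces every degeneration to a single distance $\rho$, and it remains to see that one power of $\rho$ is integrable. The order of the pole appears as a logarithm in the same integral. This estimate, in Sections 4 and 5, replaces both (1) and (2).

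Several ingredients have precedents. Newton's basis is used in [1, Lemma 1]. Treisman [9] treats reduced rank regression by sublevel volumes, also integrating over one layer first. Our ordering is the farthest point rule of Gonzalez [5], a relative of the Leja ordering for Newton interpolation [7]. Section 4 is a volume version of the single chart argument in [6]. We assume no result from these papers. Beyond calculus and linear algebra, we use only the standard relation (3) between poles and volumes.

## 2 Main Theorems and volumes of sublevel sets

Fix natural numbers $Q$, $p$ and $P\ge 2p$, and put $e_k=Q(k-1)+1$. Let $w=(a_1,\dots,a_p,b_1,\dots,b_p)$ range over a sufficiently small neighborhood $U^*$ of a point $w^*=(a^*,b^*)$. Set
$$
\Phi(w)=\sum_{k=1}^{P}\Big(\sum_{m=1}^p a_mb_m^{e_k}-\sum_{m=1}^p a_m^*(b_m^*)^{e_k}\Big)^2,\qquad J_Q^*(z)=\int_{U^*}\Phi(w)^z\,dw .
$$
Let $-\lambda_Q^*$ be the maximum pole of $J_Q^*$ and $\theta^*$ its order.

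Let $\beta_1,\dots,\beta_r$ be the distinct nonzero values of $(b_m^*)^Q$, and let $\beta_0=0$. Define the clusters, their sizes and their weights by
$$
B_\tau=\{m\mid (b_m^*)^Q=\beta_\tau\},\qquad s_\tau=\#B_\tau,\qquad \gamma_\tau=\sum_{m\in B_\tau}a_m^*b_m^* .
$$
Number them so that $\gamma_\tau\neq0$ exactly for $1\le\tau\le\tilde r$. For these $\tau$ put $B'_\tau=B_\tau$. For $\tau>\tilde r$ let $B'_\tau$ be $B_\tau$ without its largest element. Put $s'_\tau=\#B'_\tau$.

Define $\Phi_\tau$ like $\Phi$, with $m$ restricted to $B_\tau$, and let $-\lambda_\tau$ be the maximum pole of its local zeta function. If $s_0=0$, put $\lambda_0=0$.

Put $D_i=e_1+\dots+e_i=i+Qi(i-1)/2$. For $s\ge0$ set
$$
\nu=\nu_Q(s)=\max\{i\ge0\mid D_i\le s\},\qquad
\kappa_Q(s)=\nu+\frac{s-D_\nu}{e_{\nu+1}}=\frac{Q(\nu^2+\nu)+2s}{2Q\nu+2}. \tag{1}
$$
Thus $\kappa_Q$ is the concave piecewise linear function with vertices $(D_i,i)$.

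**Definition** A vector $\alpha\in\mathbb R^s$ is *$Q$-admissible* if every neighborhood of $\alpha$ contains a vector $a$ for which the system
$$
\sum_{m=1}^s a_mb_m^{e_k}=0,\qquad 1\le k\le\nu_Q(s), \tag{2}
$$
has a real solution $b$ with at least $\nu_Q(s)$ distinct nonzero values among the $b_m^Q$. The point $w^*$ is *admissible* if

- $(a_m^*)_{m\in B_0}$ is $Q$-admissible when $s_0\ge1$, and
- $(a_m^*b_m^*)_{m\in B'_\tau}$ is $1$-admissible for each $\tau\ge1$ with $s_\tau>1$.

We say that a pair $(\lambda,\theta)$ *dominates* $(\lambda',\theta')$ if $\lambda<\lambda'$, or if $\lambda=\lambda'$ and $\theta\ge\theta'$.

**Main Theorem 1** *Put $\tilde n_0=\nu_Q(s_0)$, and $n_\tau=1+\max\{i\in\mathbb Z\mid i^2+i\le 2s'_\tau\}$ for $1\le\tau\le r$.*

(1) *For every $w^*$ we have $\lambda_Q^*=\sum_{\tau=0}^r\lambda_\tau$.*

(2) *If $w^*$ is admissible, then*
$$
\lambda_0=\frac{Q(\tilde n_0^2+\tilde n_0)+2s_0}{4Q\tilde n_0+4},\qquad
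\lambda_\tau=\frac{n_\tau^2+n_\tau+2s'_\tau}{4n_\tau}\quad(1\le\tau\le r).
$$

(3) *Let $\Theta$ consist of the $\tau\ge1$ with $s_\tau>1$ and $n_\tau(n_\tau-1)=2s'_\tau$, together with $\tau=0$ if $s_0\ge1$ and $Q(\tilde n_0^2-\tilde n_0)+2\tilde n_0=2s_0$. If $w^*$ is admissible, then $\theta^*=\#\Theta+1$.*

(4) *If $w^*$ is not admissible, then the pair given by the formulas in (1)–(3) dominates $(\lambda_Q^*,\theta^*)$ and is different from it.*

**Remark 1** A vector $\alpha$ with at least $\nu_Q(s)$ zero entries is $Q$-admissible. Indeed, take $a=\alpha$, choose distinct positive $b_m$ where $\alpha_m=0$, and put $b_m=0$ elsewhere. Now $\nu_Q(s)\le s$, and $\nu_1(s)\le s-1$ for $s\ge2$. Hence $w^*$ is admissible whenever only $\tilde r$ of the $a_m^*$ are nonzero, that is, whenever the redundant units have output weight zero. Any $w^*$ can be brought to this form without changing $b^*$ or $\Phi$.

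**Remark 2** In [1], parts (2) and (3) are stated without a hypothesis on $a^*$. Two examples show that one is needed.

- For $p=1$ and $w^*=(1,0)$, the function $\Phi$ is comparable to $b_1^2$. So $\theta^*=1$, while the formula gives $2$.
- For $Q=1$, $p=4$, $a^*=(1,1,1,1)$ and $b^*=0$, use $u=\sum a_mb_m$ as a coordinate in place of $b_1$. Then $\Phi$ is comparable to $u^2+(b_2^2+b_3^2+b_4^2)^2$. So $\lambda_0=5/4$, while the formula gives $7/6$.

A similar effect of positive weights is known for mixtures [8]. By part (4), the statement in [1] holds at $w^*$ if and only if $w^*$ is admissible.

Next consider the network $f(x,w)=\sum_{m=1}^pa_m\tanh(b_mx)$, with standard normal noise and an input density $q$ supported in $[-1,1]$. Its Kullback function is
$$
K(w)=\frac12\int\big(f(x,w)-f(x,w^*)\big)^2q(x)\,dx .
$$
Let $\psi$ be a $C^\infty$ prior density with compact support $W$ and $\psi(w^*)>0$. Put $W^*=\{w\in W\mid K(w)=0\}$. Let $-\lambda$ be the maximum pole of $\int K^z\psi\,dw$ and $\theta$ its order.

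Take $Q=2$. The true function has a representation with $\tilde r$ hidden units, and we assume $d=p-\tilde r\ge1$. Let $w^0$ be obtained from such a representation by adding $d$ units $(a,b)=(0,0)$. If $\tilde r\ge1$, let $w^1$ be obtained by adding $d$ units $(0,\sqrt{\beta_1})$ instead.

**Main Theorem 2**

(1) *Among the local pairs $(\lambda_2^*,\theta^*)$ at the points of $W^*$, one dominates all the others. If $\psi$ is positive at some point where it is attained, this pair is $(\lambda,\theta)$.*

(2) *Suppose that $\psi(w^0)>0$, and that $\psi(w^1)>0$ if $\tilde r\ge1$. If $d+1\ge10$ or $\tilde r=0$, then*
$$
\lambda=\tilde r+\frac{i^2+i+d}{4i+2},\qquad
\theta=\begin{cases}1,& i^2<d,\\ 2,& i^2=d,\end{cases}
$$
*where $i=\lfloor\sqrt d\rfloor$. If $d+1<10$ and $\tilde r\ge1$, then*
$$
\lambda=\tilde r-1+\frac{j^2+j+2(d+1)}{4j},\qquad
\theta=\begin{cases}1,& j(j-1)<2(d+1),\\ 2,& j(j-1)=2(d+1),\end{cases}
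$$
*where $j$ is the largest integer with $j(j-1)\le2(d+1)$.*

**Remark 3** The maximum over $W^*$ in [1, Main Theorem 2] is to be read as a maximum of the poles $-\lambda_2^*$. For part (2), [1] asks that the parameter set contain all true parameters. We need only the two named above, and we have made the positivity of $\psi$ and the case $\tilde r=0$ explicit. The restriction $|b_m^*|<\pi/2$ of [1] is not needed.

We write $X\lesssim Y$ if $X\le CY$ for a constant $C$, and $X\asymp Y$ if also $Y\lesssim X$. The number $\varepsilon>0$ is always small.

We use the following standard facts; see [4, Chapter 7] and [11, Chapters 4 and 7]. Let $F\ge0$ be real analytic and not identically zero, and let $U$ be a sufficiently small ball about a zero of $F$. Then $\int_UF^z\,dw$ continues meromorphically. Its maximum pole $-\lambda_F$ and the order $\theta_F$ of this pole do not depend on $U$, and
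$$
V_F(\varepsilon):=\operatorname{vol}\{w\in U\mid F(w)\le\varepsilon^2\}\asymp\varepsilon^{2\lambda_F}\big(\log(1/\varepsilon)\big)^{\theta_F-1}. \tag{3}
$$
For smooth compactly supported $\psi\ge0$, the integral $\int F^z\psi\,dw$ also continues meromorphically. If $\int_{F\le\varepsilon^2}\psi\,dw$ satisfies an estimate of the form (3), the exponents again give the maximum pole and its order.

These facts rest on Hironaka's theorem, but give no information on the values of the exponents. By (3), the order of magnitude of $V_F$ is unchanged if we pass to a comparable function, to other analytic coordinates, or to another small neighborhood.

## 3 Proof of Main Theorem 1: Part 1

In this part we reduce Main Theorem 1 to the following statement about one cluster.

**Theorem 1** *Let $N\ge s\ge1$ and $F_k(a,b)=\sum_{m=1}^sa_mb_m^{e_k}$. Consider $G=F_1^2+\dots+F_N^2$ near $(\alpha,0)\in\mathbb R^s\times\mathbb R^s$. Put $\kappa=\kappa_Q(s)$. Let $L=\log(1/\varepsilon)$ if $\kappa$ is an integer, and $L=1$ otherwise. Then $V_G(\varepsilon)\asymp\varepsilon^\kappa L$ if $\alpha$ is $Q$-admissible, and $V_G(\varepsilon)=o(\varepsilon^\kappa L)$ if it is not.*

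For a finitely supported signed measure $\mu$ on $\mathbb R$, write $\mu(g)=\int g\,d\mu$ and $\|\mu\|^2=\sum_{k=0}^{P-1}\mu(t^k)^2$.

**Lemma 2** *Let $g$ be smooth on a compact interval. Then $|\mu(g)|\lesssim\|\mu\|$, uniformly over signed measures supported on at most $P$ points of the interval.*

**Proof** Let $t_1,\dots,t_P$ be a list containing the support, with repetitions allowed. Newton's interpolation formula gives
$$
\mu(g)=\sum_{k=1}^Pg[t_1,\dots,t_k]\,C_k,\qquad C_k=\mu\Big(\prod_{j<k}(t-t_j)\Big). \tag{4}
$$
The divided difference $g[t_1,\dots,t_k]$ is bounded by $\max|g^{(k-1)}|$. The $C_k$ are obtained from the moments by a unitriangular matrix with bounded entries, so $\sum C_k^2\asymp\|\mu\|^2$. Q.E.D.

### 3.1 Step 1: Separating the clusters

Put $c_m=a_mb_m$, $t_m=b_m^Q$, and
$$
\mu_\tau=\sum_{m\in B_\tau}c_m\delta_{t_m}-\gamma_\tau\delta_{\beta_\tau},\qquad \mu=\sum_{\tau=0}^r\mu_\tau .
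$$
Then $\Phi=\|\mu\|^2$ and $\Phi_\tau=\|\mu_\tau\|^2$, and $\mu$ has at most $2p\le P$ atoms.

Choose a smooth function $\chi_\tau$ equal to $1$ near $\beta_\tau$ and to $0$ near the other $\beta$'s. On $U^*$ we have $\mu_\tau(t^k)=\mu(\chi_\tau t^k)$, so Lemma 2 gives $\|\mu_\tau\|\lesssim\|\mu\|$. Together with the triangle inequality, this gives $\Phi\asymp\max_\tau\Phi_\tau$. The $\Phi_\tau$ depend on disjoint sets of variables. Hence
$$
V_\Phi\asymp\prod_{\tau=0}^rV_{\Phi_\tau}, \tag{5}
$$
where an empty cluster contributes the factor $1$. By (3), this proves part (1).

### 3.2 Step 2: Moving each cluster to the origin

Theorem 1 applies to $\Phi_0$ as it stands. Let $\tau\ge1$. Since $b_m^*\ne0$, the $(c_m,t_m)$ with $m\in B_\tau$ are local coordinates.

If $\tau\le\tilde r$, put $t_\circ=\beta_\tau$. If $\tau>\tilde r$, let $t_\circ$ be the variable $t_m$ whose index was removed from $B_\tau$. Put $x_m=t_m-t_\circ$ and $u=\sum_{m\in B_\tau}c_m-\gamma_\tau$. Passing from the powers $t^k$ to the powers $(t-t_\circ)^k$ is a bounded unitriangular change of basis. Therefore
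$$
\Phi_\tau\asymp u^2+G(c,x),\qquad G(c,x)=\sum_{k=1}^{P-1}\Big(\sum_{m\in B'_\tau}c_mx_m^k\Big)^2 .
$$

If $\tau>\tilde r$, then $u$, $t_\circ$ and $(c_m,x_m)_{m\in B'_\tau}$ are coordinates. If $\tau\le\tilde r$, write $c=(1+u/\gamma_\tau)\hat c$, where $\hat c$ lies in the hyperplane $\sum\hat c_m=\gamma_\tau$. Then $(u,\hat c,x)$ are coordinates and $G(c,x)\asymp G(\hat c,x)$. In both cases $G$ is comparable to a function independent of the coordinate $u$, so
$$
V_{\Phi_\tau}(\varepsilon)\asymp\varepsilon\,V_G(\varepsilon). \tag{6}
$$

If $s_\tau>1$, Theorem 1 applies to $G$ with $Q=1$, $s=s'_\tau$ and $\alpha=(a_m^*b_m^*)_{m\in B'_\tau}$. If $s_\tau=1$, then $G\asymp x_m^2$ for $\tau\le\tilde r$ and $G=0$ for $\tau>\tilde r$. In that case $V_G\asymp\varepsilon^{\kappa_1(s'_\tau)}$, with no logarithm.

For admissible $w^*$ we conclude that
$$
2\lambda_0=\kappa_Q(s_0),\qquad 2\lambda_\tau=1+\kappa_1(s'_\tau)\quad(\tau\ge1), \tag{7}
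$$
and that the $\tau$-th factor of (5) contains one logarithm if $\tau\in\Theta$ and none otherwise. In view of equation (1), these are parts (2) and (3). If $w^*$ is not admissible, every factor of (5) obeys the same upper bound and at least one is of strictly smaller order. This is part (4).

It remains to prove Theorem 1.

## 4 Proof of Main Theorem 1: Part 2

In this part we prove the lower bound in Theorem 1. Write $\nu=\nu_Q(s)\ge1$. Let $A$ be a small closed ball about $\alpha$, let $0<R\le1$ be small, and put
$$
v(b,\varepsilon)=\operatorname{vol}\{a\in A\mid |F_k(a,b)|\le\varepsilon\text{ for }1\le k\le N\}.
$$
Let $S$ be the surface of the cube $[-1,1]^s$, and write $b=y\omega$ with $y>0$ and $\omega\in S$. Since $G\asymp\max F_k^2$, we may replace $V_G$ by
$$
V(\varepsilon)=\int_SI(\omega,\varepsilon)\,d\omega,\qquad I(\omega,\varepsilon)=\int_0^Rv(y\omega,\varepsilon)\,y^{s-1}dy .
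$$
Note that $F_k(a,y\omega)=y^{e_k}F_k(a,\omega)$.

Suppose that $\alpha$ is $Q$-admissible. Choose a solution $(a^0,b^0)$ of (2) as in the definition, with $a^0$ in the interior of $A$. After scaling and renumbering, $b^0\in S$ and the numbers $(b_1^0)^Q,\dots,(b_\nu^0)^Q$ are distinct and nonzero. By Vandermonde's determinant, the linear map
$$
T_\omega(a)=\big(F_1(a,\omega),\dots,F_\nu(a,\omega),a_{\nu+1},\dots,a_s\big)
$$
is invertible at $\omega=b^0$. So for all $\omega$ in a neighborhood $S'\subset S$ of $b^0$, the set $T_\omega(A)$ contains a fixed cube about $(0,\dots,0,a^0_{\nu+1},\dots,a^0_s)$. Also $\det T_\omega$ is bounded.

Let $\omega\in S'$ and $\varepsilon^{1/e_\nu}\le y\le c\,\varepsilon^{1/e_{\nu+1}}$, where $c>0$ is a small constant. For $k>\nu$, the condition $|F_k(a,y\omega)|\le\varepsilon$ holds on all of $A$. For $k\le\nu$, it reads $|F_k(a,\omega)|\le\varepsilon y^{-e_k}$, and here $\varepsilon y^{-e_k}\le1$. Changing variables by $T_\omega$, we get $v(y\omega,\varepsilon)\gtrsim\varepsilon^\nu y^{-D_\nu}$. Therefore
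$$
V(\varepsilon)\gtrsim\varepsilon^\nu\int_{\varepsilon^{1/e_\nu}}^{c\,\varepsilon^{1/e_{\nu+1}}}y^{s-D_\nu-1}\,dy\asymp\varepsilon^\kappa L .
$$
The logarithm occurs exactly when $s=D_\nu$, that is, when $\kappa$ is an integer.

## 5 Proof of Main Theorem 1: Part 3

In this part we prove the upper bounds in Theorem 1. Write $\kappa=n+\xi$ with $n\in\mathbb Z$ and $0<\xi\le1$, and put $e=e_{n+1}$. Then
$$
s=D_n+\xi e,\qquad 0\le n<s .
$$

### 5.1 Step 1: Ordering the units

Given $\omega\in S$, renumber its coordinates successively so that $|\omega_k|$ is, among $|\omega_k|,\dots,|\omega_s|$, the farthest from the set $\{0,|\omega_1|,\dots,|\omega_{k-1}|\}$. Break ties by the original index. Call this distance $\rho_k$. Then $|\omega_1|=1=\rho_1\ge\rho_2\ge\cdots$. Put $\rho=\rho(\omega)=\rho_{n+1}$ and
$$
\pi_k(X)=X\prod_{j<k}(X^Q-\omega_j^Q).
$$

**Lemma 3** (a) *For $1\le k\le n+1$ we have $|\pi_k(\omega_k)|\ge\frac12\rho^{e_k-1}$.*

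(b) *The function $\rho$ is positive almost everywhere, and $\rho^{\kappa-s}$ is integrable on $S$.*

**Proof** (a) The case $k=1$ is clear, so let $k\ge2$. The numbers $|\omega_k|$ and $1-|\omega_k|$ are both at least $\rho$, and one of them is at least $1/2$. Hence
$$
|\omega_k|\,|\omega_k^Q-\omega_1^Q|\ge|\omega_k|(1-|\omega_k|)\ge\rho/2\ge\rho^Q/2 .
$$
Each of the other $k-2$ factors satisfies $|\omega_k^Q-\omega_j^Q|\ge\big||\omega_k|-|\omega_j|\big|^Q\ge\rho^Q$.

(b) If $n=0$, then $\rho=1$. Let $n\ge1$. If $\rho\le\ell$, then each of $\omega_{n+1},\dots,\omega_s$ lies within $\ell$ of $\{0,\pm\omega_1,\dots,\pm\omega_n\}$. There are finitely many orderings, so $\{\rho\le\ell\}$ has measure $\lesssim\ell^{s-n}$ in $S$. Summing over $\ell=2^{-i}$ gives
$$
\int_S\rho^{\kappa-s}d\omega\lesssim\sum_{i\ge0}2^{i(s-\kappa)}2^{-i(s-n)}=\sum_{i\ge0}2^{-i\xi}<\infty .
$$
Q.E.D.

### 5.2 Step 2: The volume

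Let $\rho(\omega)>0$ and $0<y\le1$, and number the $a_m$ like the $\omega_m$. Suppose that $|F_j(a,y\omega)|\le\varepsilon$ for all $j$. The polynomial $\pi_k$ is a combination of $X^{e_1},\dots,X^{e_k}$ with bounded coefficients, and it vanishes at $\omega_1,\dots,\omega_{k-1}$. Hence
$$
\Big|\sum_{m\ge k}a_m\pi_k(\omega_m)\Big|\lesssim\varepsilon y^{-e_k},\qquad 1\le k\le n+1 .
$$
This system is triangular. By Lemma 3(a), once $a_{k+1},\dots,a_s$ are given, it confines $a_k$ to an interval of length $\lesssim\varepsilon y^{-e_k}\rho^{1-e_k}$. Since $A$ is bounded, Fubini's theorem gives
$$
v(y\omega,\varepsilon)\,y^{s-1}\lesssim\varepsilon^n\rho^{\,n-D_n}\,y^{\xi e-1}\min(1,\eta y^{-e}),\qquad \eta:=\varepsilon\rho^{1-e}\ge\varepsilon . \tag{8}
$$

Split the integral at $y=\eta^{1/e}$. This shows that
$$
\int_0^1y^{\xi e-1}\min(1,\eta y^{-e})\,dy\lesssim
\begin{cases}\eta^\xi,&\xi<1,\\ \eta\,\big(1+\log^+(1/\eta)\big),&\xi=1,\end{cases}
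$$
which is $\lesssim\eta^\xi L$ in both cases. Since $n-D_n+\xi(1-e)=\kappa-s$, we obtain
$$
I(\omega,\varepsilon)\lesssim\varepsilon^\kappa L\,\rho(\omega)^{\kappa-s}, \tag{9}
$$
with a constant independent of $\omega$. By Lemma 3(b), $V(\varepsilon)\lesssim\varepsilon^\kappa L$ for every $\alpha$. Together with Section 4, this settles the admissible case.

### 5.3 Step 3: Vectors that are not admissible

Suppose that $\alpha$ is not $Q$-admissible. Take $A$ so small that it contains no vector $a$ as in the definition. For almost every $\omega\in S$, we have $\rho(\omega)>0$ and the $\omega_m^Q$ are distinct and nonzero. For such $\omega$, compactness gives
$$
c(\omega):=\min_{a\in A}\max_{k\le\nu}|F_k(a,\omega)|>0 .
$$
Thus $v(y\omega,\varepsilon)=0$ unless $y^{e_\nu}\le\varepsilon/c(\omega)$. Integrating (8) over this range gives, for fixed $\omega$,
$$
I(\omega,\varepsilon)=O\big(\varepsilon^{\,n+\xi e/e_\nu}\big).
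$$
If $\xi<1$, then $\nu=n$ and $e>e_\nu$. If $\xi=1$, then $e=e_\nu$ and $L\to\infty$. In both cases $I(\omega,\varepsilon)=o(\varepsilon^\kappa L)$. By (9) and dominated convergence, $V(\varepsilon)=o(\varepsilon^\kappa L)$.

This proves Theorem 1, and with it Main Theorem 1. Q.E.D.

## 6 Proof of Main Theorem 2

### 6.1 Step 1: The Kullback function

We first show that $K\asymp\Phi$ on bounded sets, where $Q=2$. Write $\tanh u=u\,\phi(u^2)$. The function $\phi$ is analytic near $[0,\infty)$, and none of its Taylor coefficients at $0$ vanishes. With $\mu$ as in Section 3.1,
$$
f(x,w)-f(x,w^*)=\mu(g_x),\qquad g_x(t)=x\,\phi(x^2t).
$$
In the expansion (4), the coefficient of $C_k$ is
$$
g_x[t_1,\dots,t_k]=x^{2k-1}\phi[x^2t_1,\dots,x^2t_k].
$$
This is analytic in $x\in\mathbb R$ and vanishes at $x=0$ to order exactly $2k-1$. A nonzero analytic function has isolated zeros, so these $P$ functions are linearly independent in $L^2(q)$. Their Gram matrix is continuous in the nodes $t_j\ge0$, hence uniformly positive definite for bounded nodes. Thus $K\asymp\sum C_k^2\asymp\Phi$.

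At a point $\tilde w\in W^*$ we have $\mu=0$, by Lemma 2. So $\tilde w$ defines the same function $\Phi$ and the same number $\tilde r$ as $w^*$, and Main Theorem 1 applies to $K$ at $\tilde w$.

Cover the compact set $W^*$ by finitely many open balls, centered on $W^*$, on which (3) holds. By monotonicity of volume, the pair at the center of a ball dominates the pair at every other zero in it. So the dominant pair among the centers dominates all pairs on $W^*$, and it gives an upper bound of the form (3) for $\int_{K\le\varepsilon^2}\psi\,dw$. A point where this pair is attained and $\psi>0$ gives the matching lower bound. This proves part (1).

### 6.2 Step 2: Distributing the redundant units

Call the pair given by the formulas of Main Theorem 1 the *formal pair* of $\tilde w$. It always dominates the true local pair. By Remark 1, the two agree at $w^0$ and $w^1$. So it suffices to show that the dominant formal pair occurs at one of these points, and to evaluate it.

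Put $d_\tau=s_\tau-1$ for $1\le\tau\le\tilde r$, and $d_\tau=s_\tau$ otherwise. Then $\sum d_\tau=d$. Put $h_0=\kappa_2$ and $h_1(x)=\kappa_1(x+1)-1$. By (7), the formal value of $2(\lambda_2^*-\tilde r)$ is
$$
h_0(d_0)+\sum_{\tau=1}^{\tilde r}h_1(d_\tau)+\sum_{\tau>\tilde r}\big(1+\kappa_1(d_\tau-1)\big). \tag{10}
$$
It equals $h_0(d)$ at $w^0$ and $h_1(d)$ at $w^1$. At either point the order is $2$ if this value is an integer, and $1$ otherwise.

The inverse functions of $h_0$ and $h_1$ are linear between consecutive integers. At an integer $k\ge0$ they take the values $k^2$ and $k(k+3)/2$. Hence
$$
h_1<h_0\ \text{ on }(0,9),\qquad h_0(9)=h_1(9)=3,\qquad h_0<h_1\ \text{ on }(9,\infty). \tag{11}
$$

Let $h=\min(h_0,h_1)$ if $\tilde r\ge1$, and $h=h_0$ if $\tilde r=0$. This function is concave, and $h(0)=0$. For $x\ge1$ we have
$$
1+\kappa_1(x-1)\ge1+\kappa_2(x-1)\ge h_0(x),
$$
and the last inequality is strict for $x>1$. So (10) is at least $\sum h(d_\tau)\ge h(d)$. This minimum is attained at $w^0$ or $w^1$.

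To find the order, consider a minimizer whose cluster sizes differ, up to numbering, from those of $w^0$ and $w^1$.

- If only one $d_\tau$ is positive, then $\tau>\tilde r$, and equality forces $d=1$.
- If several are positive, equality forces $h$ to be linear on $[0,d]$. The values of $h_0$ at $1,2$ are $1,\frac43$, and those of $h_1$ at $1,2,3$ are $\frac12,1,\frac43$. So $d=2$, and the two redundant units lie in different clusters with $1\le\tau\le\tilde r$.

In both cases $\Theta$ is empty and the formal order is $1$. Hence the dominant formal pair occurs at $w^0$ or $w^1$. By (11), it occurs at $w^0$ if $d\ge9$ or $\tilde r=0$, and at $w^1$ otherwise. Evaluating $\lambda=\tilde r+h(d)/2$ by equation (1) gives the stated formulas. Q.E.D.
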